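# How Much Feature Learning Can Be Done Without Labels? Exact Thresholds for Emergence from Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Shi, Wei and Liang (2022), an input is a sum of patterns from an unknown dictionary of size $D$. The label depends on how many of $k$ relevant patterns are present, and each relevant pattern has covariance $\gamma$ with the label. Gradient descent beats all small fixed feature maps on these problems, and its advantage is attributed to the structure of the inputs. We ask whether the inputs alone suffice, and determine the size of the smallest accurate linear probe on features built from unlabeled data. The size is $D^{s^*+o(1)}$, where $s^*$ is a step function of $\gamma$ that does not depend on $k$. For unbiased background patterns, $s^*$ takes the values $0,2,4,\dots$, jumps at half the influences of the majority functions, and is asymptotic to $1/(2\pi\gamma^2)$. Optimal features can be computed from unlabeled samples in polynomial time for each fixed $\gamma$. We also find the full trade-off as $\gamma\to0$: at size $D^{\tau s^*}$, the minimax absolute loss tends to $\Pr[|G|\le\sqrt{\ln(1/\tau)}]$ for a standard Gaussian $G$.

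## 1 Introduction

A network trained on labeled data can draw on two sources when it forms its features: regularities of the inputs, and the relation between inputs and labels. Pretraining followed by linear probing builds its features from the first source only. Its practical success suggests that useful features are often already visible in the inputs.

Shi et al. (2022) take this observation as a motivation for their pattern model. They prove that two-layer networks learn the model, that small fixed feature maps do not, and that statistical query algorithms fail once the input distribution is made uniform. Their network, however, uses labels from its first gradient step. Their lower bound for fixed features also says nothing about pretraining, because its hard distributions reveal the relevant patterns through their input marginals. This leaves a basic question about the model: *Can the effective features be learned from the inputs alone, and if not, how much must the labels contribute?*

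We allow the features to depend arbitrarily on the input marginal, and measure the size of the linear probe that must be placed on them. The answer is governed by the covariance $\gamma$ between a relevant pattern and the label. When each background pattern appears with probability $1/2$, the optimal size is $D^{s^*+o(1)}$ with the following exponents.

| $\gamma$ | $(\frac14,\frac12)$ | $(\frac3{16},\frac14)$ | $(\frac5{32},\frac3{16})$ | $(\frac{35}{256},\frac5{32})$ | small |
|---|---|---|---|---|---|
| $s^*$ | $0$ | $2$ | $4$ | $6$ | $\sim 1/(2\pi\gamma^2)$ |

Fixed features need size of order $\binom Dk$ in every column. So for constant $\gamma$, unlabeled data remove the dependence of the exponent on $k$. For $\gamma\to0$, every polynomial-size probe on label-free features has asymptotically trivial hinge loss, including in regimes where the network succeeds.

The reason is that one label cannot be strongly correlated with many independent bits. An assumption about the labels therefore forces all but $s^*$ relevant patterns to leave a trace in the input marginal. We show that this trace can be used without knowing the dictionary. We also show that $s^*$ patterns can be hidden perfectly and made to carry a hard part of the task.

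## 2 Related Work

**Learned versus Fixed Features.** Daniely and Malach (2020) separate networks from fixed features on sparse parities whose inputs leak the relevant coordinates. Shi et al. (2022; 2023) extend this approach. Patel (2026) and Barzilai (2026) give distribution-free separations from fixed features. Our lower bounds use the standard orthogonality argument from this literature (see also Kamath et al., 2020).

**Features That Depend on the Input Marginal.** The closest results are those of Malach et al. (2021) and Wang (2026). The former exhibit a marginal on which a differentiable model learns sparse parities while all small kernels, even marginal-dependent ones, have a small edge. The latter computes the optimal error of label-independent spans for single-index targets under a spiked Gaussian marginal. Thus it is known that label-free features can fail on particular marginals. We solve the minimax problem over all marginals in the pattern model, where the relevant patterns may be arbitrarily dependent. This requires an upper bound valid for every such marginal, and instances that attain it. For positive results on pretraining in other models, see Arora and Risteski (2017) and Ge et al. (2023).

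**Source Separation and Boolean Analysis.** Our algorithm generates candidate patterns from a randomly reweighted covariance matrix, an idea from Yeredor (2000) and Goyal et al. (2014). Vempala and Xiao (2011) factor distributions into independent subspaces. Jaffe et al. (2018) recover binary latent units under non-degeneracy conditions by generating and filtering candidates. Our thresholds rest on the classical fact that majority maximizes the sum of the degree-one Fourier coefficients (O'Donnell, 2014). The loss curve uses the duality between $L_1$ approximation and approximate resilience (Dachman-Soled et al., 2015).

## 3 Problem Setup

Let $M\in\mathbb R^{d\times D}$ have orthonormal columns $M_1,\dots,M_D$, called patterns. Let $\phi\in\{0,1\}^D$ be random, and write $|\phi_S|=\sum_{i\in S}\phi_i$. For a set $A\subseteq[D]$ of $k$ relevant patterns and a function $f:\{0,\dots,k\}\to\{\pm1\}$ with $f(0)=-1$, the data are
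$$x=M\phi,\qquad y=f(|\phi_A|).$$
Fix $\gamma,p\in(0,1/2]$ and $\Xi=(d,D,k,\gamma,p)$. The family $\mathcal F_\Xi$ of Shi et al. (2022) consists of all such distributions that satisfy:

- **(A0)** $\mathbb E y=0$.
- **(A1)** $\mathrm{Cov}(y,\phi_i)=\gamma$ for all $i\in A$.
- **(A2)** The background bits $\phi_j$, $j\notin A$, are i.i.d. $\mathrm{Ber}(p)$ and independent of $\phi_A$.

The learner knows $\Xi$, but not $M$, $A$, $f$ or the law of $\phi_A$. As in the fixed-feature lower bound of that paper, features act on the uncentered input $x$.

### 3.1 Label-Free Feature Learning

A *label-free rule* assigns to each input marginal a possibly random map $\Psi$ from $\mathbb R^d$ to the unit ball of a Hilbert space. This covers any pretraining method, with unlimited unlabeled data and computation.

A *probe* is a function $h=\langle w,\Psi\rangle$, and its *size* is $\|w\|^2$. For example, $N$ features in $[-1,1]$ with a weight vector of norm $B$ give a probe of size $NB^2$. For a loss $\ell$, define
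$$\mathcal L_\ell(R)=\inf_{\text{rules}}\ \sup_{\mathcal D\in\mathcal F_\Xi}\ \mathbb E_\Psi\inf_{\|w\|^2\le R}\mathbb E_{\mathcal D}\,\ell\big(y,\langle w,\Psi(x)\rangle\big).$$
We use the hinge loss $(1-yh)_+$ and the absolute loss $|y-h|$. Then $\mathcal L_{\rm hinge}\le\mathcal L_{\rm abs}\le1$, where $1$ is the loss of the zero predictor. We write $\binom D{\le t}=\sum_{j\le t}\binom Dj$, and $G$ always denotes a standard Gaussian.

### 3.2 The Thresholds

For $s\ge0$, let $\Gamma_s$ be the largest $g$ for which there are random variables $H\sim\mathrm{Bin}(s,p)$, $b\in\{0,1\}$ independent of $H$, and $y\in\{\pm1\}$ with
$$\mathbb Ey=0,\qquad \mathbb E[yH]\ge sg,\qquad \mathbb E[yb]\ge g. \tag{1}$$
The maximum exists by compactness. Here $H$ counts $s$ relevant patterns that look like background, and $b$ represents the other relevant patterns. Set
$$s^*=s^*(\gamma,p)=\max\{s:\gamma\le\Gamma_s\}.$$
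We call $\gamma$ *noncritical* if it equals no $\Gamma_s$.

**Lemma 1.** *The sequence $\Gamma_s$ is nonincreasing, $\Gamma_0=1/2$, $\Gamma_1\le p$, and $\Gamma_s\sim\sqrt{2p(1-p)/(\pi s)}$. Hence $s^*\sim 2p(1-p)/(\pi\gamma^2)$ as $\gamma\to0$ with $p$ fixed. For $p=1/2$ and $j\ge1$,*
$$\Gamma_{2j-1}=\Gamma_{2j}=\binom{2j}{j}2^{-2j-1}.$$

The last quantity is half the influence of a variable on the majority of $2j+1$ bits.

## 4 Main Results

**Provable Guarantee for Label-Free Features.** Unlabeled data always give features on which the label is exactly linear.

**Theorem 2.** *Let $k\ge s^*+2$.*

*(a) $\mathcal L_{\rm abs}(R)=0$ for $R\ge(k+1)\binom D{\le s^*}$.*

*(b) With probability $1-\delta$, features achieving (a) can be computed using $\mathrm{poly}\big(d^{s^*+1},\frac1p,\frac1{\gamma-\Gamma_{s^*+1}},\frac1\delta\big)$ unlabeled samples and arithmetic operations.*

*(c) If $s^*$ is replaced by $\lfloor p(1-p)/\gamma^2\rfloor+1$ in the size bound, then $\mathrm{poly}(d,\frac1p,\frac1\gamma,\frac1\delta)$ samples and operations suffice.*

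No non-degeneracy condition is placed on the law of $\phi_A$. The size is only $k+1$ whenever $\gamma>p$, and also when $p=1/2$ and $\gamma>1/4$.

**Lower Bound for Label-Free Features.** The exponent cannot be improved. Let $N_s=\binom{D-k+s}{s}$.

**Theorem 3.** *Let $s\ge1$ and $\gamma<\Gamma_s$.*

*(a) There are $\alpha>0$ and $k_0$, depending only on $\gamma$ and $p$, such that for $k\ge k_0$,*
$$\mathcal L_{\rm hinge}(R)\ge\alpha\Big((2p)^s-\sqrt{R/N_s}\Big).$$

*(b) If $p=1/2$, $s\ge2$ and $\alpha:=1-\gamma/\Gamma_s-100(s+1)/k>0$, then*
$$\mathcal L_{\rm hinge}(R)\ge\alpha\Big(1-\sqrt{R/N_s}\Big).$$

Combining Theorem 2 with part (a) at $s=s^*$, and applying part (b) with a large constant $s$, gives the following.

**Corollary 4.** *Let $D\to\infty$.*

*(i) Fix $p$ and a noncritical $\gamma$, and let $k=D^{o(1)}$ exceed a constant depending on them. For every small enough fixed $\epsilon\ge0$, the least $R$ with $\mathcal L_{\rm hinge}(R)\le\epsilon$ is $D^{s^*+o(1)}$.*

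*(ii) If $p=1/2$, $\gamma\to0$, $k\to\infty$ and $k\le D/2$, then $\mathcal L_{\rm hinge}(D^C)\to1$ for every constant $C$.*

For comparison, Theorem 1 of Shi et al. (2022) applies when $k=\Omega(\log^2(D/(\delta\gamma)))$ and $p=\Omega(k^2/D)$. It states that population gradient descent on a two-layer network of polynomial width reaches any fixed hinge loss $\epsilon>0$ with probability $1-\delta$. Take $k=\lceil\log^3D\rceil$ and $p=1/2$. For constant $\gamma$, label-free features of polynomial size match this guarantee. For $\gamma=1/\log D$ the guarantee still holds, but they have loss $1-o(1)$.

**The Trade-off between Size and Loss.** Below the threshold size, the loss follows an explicit curve.

**Theorem 5.** *Let $p=1/2$ and $D\to\infty$, with $\gamma\to0$, $k\gamma^2\to\infty$ and $k=D^{o(1)}$. Fix $\tau\in(0,1]$ and let $R=D^{\tau/(2\pi\gamma^2)}$. Then*
$$\mathcal L_{\rm abs}(R)\to\Pr\Big[|G|\le\sqrt{\ln(1/\tau)}\Big],\qquad \liminf\mathcal L_{\rm hinge}(R)\ge1-\sqrt\tau .$$

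**A More General Setting.** Under (A2), any dependence between patterns shows that they are relevant. The asymptotic exponent does not rely on this property.

**Theorem 6.** *Replace (A0)–(A2) by the assumptions that $\phi_A$ is independent of $\phi_{[D]\setminus A}$ and that $|\mathrm{Cov}(y,\phi_i)|\ge\gamma$ for all $i\in A$. Some label-free rule has zero loss at size $(k+1)\binom D{\le n}$, where $n=\frac1{2\pi\gamma^2}+O(\frac1\gamma)$.*

This family contains $\mathcal F_\Xi$ with $p=1/2$, so the constant $1/(2\pi)$ is optimal by Theorem 3.

*Remark (what the labels contribute).* Suppose the feature map may also depend on a $B$-bit message computed from labeled data. The direct sum of the $2^B$ possible maps, scaled by $2^{-B/2}$, is label-free (Wang, 2026, pools spans similarly). So Theorem 3 holds with $2^BR$ in place of $R$ in its bounds. Conversely, naming the at most $s^*$ hidden patterns reduces the size in Theorem 2 to $k+1$. In the setting of Corollary 4(i), the labels must therefore contribute exactly $(s^*+o(1))\log_2D$ bits to obtain size $D^{o(1)}$.

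*Remark (scope).* We do not determine the exponent at critical $\gamma$, or the exact limit of the hinge loss in Theorem 5. The lower bounds concern surrogate losses, with a version for zero classification error in Appendix C. They make no claim about small positive classification error.

## 5 Proof Sketches

Complete proofs are in Appendices A–E.

### 5.1 Provable Guarantees of Label-Free Features

**Few Patterns Can Hide.** Call a pattern *free* if its bit is $\mathrm{Ber}(p)$ and independent of all the other bits. Every background pattern is free. The free relevant patterns, together with one more relevant pattern, satisfy (1) with $g=\gamma$. So there are at most $s^*$ of them.

**Counting without the Dictionary.** The non-free patterns need not be identifiable, but we only need their count. Since $\|x\|^2$ counts all patterns present, subtracting the free bits gives this count. Given the count, the label depends on at most $s^*$ free bits.

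**Finding the Free Patterns.** We resample the input along a candidate direction and test whether its low-order moments change. If they do not, the resampled point still has nearly Boolean coordinates. This forces the candidate to be close to a true pattern, and rounding then recovers its bit exactly.

### 5.2 Lower Bounds

We hide $s$ relevant patterns among the background. The count $V$ of the other $k-s$ takes a few widely spaced values. A single function $f(V+H)$ can then act as a different function of the hidden count $H$ for each value of $V$. Some of these functions supply the covariance $\gamma$. When $\gamma<\Gamma_s$, probability is left over for a parity of the hidden bits.

For Theorem 5, the extremal function of $H$ is majority in the tails and parity in the center. The tails supply the covariance using as little probability as possible. The mass of the center is the limiting loss.

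# Appendix

**Notations.** Write $z_i=2\phi_i-1$ and $\chi_T=\prod_{i\in T}z_i$. The coefficient of $\chi_T$ in a multilinear polynomial $h$ is $\hat h(T)$. We use the following elementary fact.

**Fact 7.** *If a sum of independent, finitely valued real random variables takes at most two values, then at most one summand is nonconstant.*

Indeed, two nonconstant summands already produce three distinct sums.

## A The Thresholds

*Proof of Lemma 1.* The value $\Gamma_0=1/2$ is immediate. For $n\ge1$ and $B_n\sim\mathrm{Bin}(n,p)$, let $\mu_n=\min_c\mathbb E|B_n-c|/n$. We claim that
$$\mu_{s+1}\le\Gamma_s\le\mu_s\qquad(s\ge1).$$
For the upper bound, (1) gives $sg\le\mathbb E[y(H-c)]\le\mathbb E|H-c|$ for every $c$.

For the lower bound, take $b\sim\mathrm{Ber}(p)$ and a median $c$ of $H+b$. Let $y=\mathrm{sign}(H+b-c)$, breaking ties with an independent biased coin so that $\mathbb Ey=0$. Then $\mathbb E[y(H+b)]=(s+1)\mu_{s+1}$, and by exchangeability each of the $s+1$ bits contributes equally.

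The claim gives monotonicity and $\Gamma_1\le\mu_1=p$. The central limit theorem gives $\sqrt n\,\mu_n\to\sqrt{2p(1-p)/\pi}$, and hence the asymptotics.

Now let $p=1/2$. By (1),
$$(s+1)g\le\mathbb E\big|(H-s/2)+(b-1/2)\big|.$$
Since $H-s/2$ is symmetric and independent of $b$, the right side does not depend on the law of $b$. It therefore equals $(s+1)\mu_{s+1}$, and so $\Gamma_s=\mu_{s+1}$. De Moivre's formula for the mean deviation of a binomial gives $\mu_{2j}=\mu_{2j+1}=\binom{2j}j2^{-2j-1}$. ∎

## B Complete Proofs for Provable Guarantees of Label-Free Features

### B.1 Existence of Good Features

Let $U\subseteq[D]$ contain all background patterns, and suppose that the bits $\phi_U$ can be computed from $x$. Put $S=U\cap A$. Then
$$V:=\|x\|^2-|\phi_U|=|\phi_{A\setminus S}|,\qquad y=f(V+|\phi_S|).$$
Define
$$\Psi_{U,t}(x)=\binom D{\le t}^{-1/2}\Big(\mathbb 1[V=v]\,\chi_T\Big)_{0\le v\le k,\ T\subseteq U,\ |T|\le t},$$
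and set it to zero wherever the bits are undefined. Its norm is at most one. If each $h_v$ is a polynomial of degree at most $t$ in $z_S$, then $h_V(z_S)$ is a probe of size
$$\binom D{\le t}\sum_v\sum_T\hat h_v(T)^2. \tag{2}$$
If $|S|\le t$, take $h_v=f(v+|\phi_S|)$ for $0\le v\le k-|S|$. By Parseval's identity, $y$ is then a probe of size at most $(k+1)\binom D{\le t}$.

**Lemma 8.** *A unit vector $v$ is a free pattern if and only if $\xi=\langle v,x\rangle$ is $\mathrm{Ber}(p)$ and independent of $x-\xi v$. In particular, the input marginal determines the free patterns.*

*Proof.* Necessity is clear. Conversely, $\xi$ is nonconstant, so $c=\langle v,M_i\rangle\ne0$ for some $i$. We have
$$\phi_i=c\,\xi+\langle M_i,x-\xi v\rangle.$$
By Fact 7 the second term is constant, so $|c|=1$ and $v=\pm M_i$. The sign is positive because $\xi$ takes the value $1$. Finally, $x-\xi v$ determines all the other bits, so $M_i$ is free. ∎

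*Proof of Theorem 2(a).* Let $U$ index the free patterns. By Lemma 8, $\Psi_{U,s^*}$ is label-free. Suppose $U\cap A$ contains a set $S'$ of size $s^*+1$. Since $k\ge s^*+2$, there is $j\in A\setminus S'$. Then $H=|\phi_{S'}|$ and $b=\phi_j$ satisfy (1) with $g=\gamma$, which contradicts $\gamma>\Gamma_{s^*+1}$. Hence $|U\cap A|\le s^*$, and (2) applies. ∎

### B.2 Learning the Features from Samples

**Lemma 9.** *Let $q\ge4$ be an integer, $d\ge2$ and $\zeta,\delta\in(0,1)$. With probability $1-\delta$, using $\mathrm{poly}(d^q,1/p,1/\zeta,1/\delta)$ unlabeled samples and operations, one can find vectors $(v_i)_{i\in U}$ for a set $U\supseteq[D]\setminus A$ such that, for each $i\in U$:*

*(i) $\phi_i$ is always the nearest integer to $\langle v_i,x\rangle$;*

*(ii) $\big|\mathbb E\big[(\phi_i-p)\prod_{j\in T}\phi_j\big]\big|\le\zeta$ for all $T\subseteq[D]\setminus\{i\}$ with $|T|<q$.*

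*Proof.* **The test.** For a unit vector $v$ and an independent $\xi\sim\mathrm{Ber}(p)$, put
$$x^v=x+(\xi-\langle v,x\rangle)v,\qquad \Delta(v)=\max_{1\le j\le q}\big\|\mathbb E(x^v)^{\otimes j}-\mathbb Ex^{\otimes j}\big\|_F.$$
The function $\Delta$ vanishes at background patterns. We have $\|x^v\|^2\le d+1$ and $\|x^v-x^{v'}\|\le(1+2\sqrt d)\|v-v'\|$. So $\Delta$ is $\Lambda$-Lipschitz on the sphere for some $1\le\Lambda\le d^{O(q)}$.

Choose $\eta$ so that $\beta=8\sqrt{\eta/p}$ satisfies
$$\eta+d\beta<p,\qquad \sqrt{2\beta d}<1/2,\qquad \eta+\Lambda\sqrt{2\beta}\le\zeta.$$
We can take $1/\eta=\mathrm{poly}(d^q,1/p,1/\zeta)$.

**A vector that passes is close to a pattern.** Suppose $\Delta(v)\le\eta$. Fix $i$ and let $c_i=\langle v,M_i\rangle$. Write $\langle M_i,x^v\rangle=W+c_i\xi$, with $W$ independent of $\xi$.

Let $Q(a)=a^4-2a^3+a^2=a^2(1-a)^2$. Since $Q(\phi_i)=0$, comparing moments gives $\mathbb EQ(W+c_i\xi)\le4\eta$. As $p\le1/2$, some value $a$ of $W$ therefore satisfies
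$$Q(a)+Q(a+c_i)\le4\eta/p.$$
Since $Q(a)\ge\mathrm{dist}(a,\{0,1\})^2/4$ for all real $a$, the number $c_i$ is within $\beta$ of an integer. This holds for every $i$.

The first moment gives $|p-\sum_ic_i\mathbb E\phi_i|\le\eta$. Because $\eta+d\beta<p$, some $c_i$ exceeds $\beta$, and is therefore at least $1-\beta$. For this $i$ we get $\|v-M_i\|\le\sqrt{2\beta}$, which proves (i). It also gives $\Delta(M_i)\le\zeta$. Pairing the moment difference with $M_i\otimes\bigotimes_{j\in T}M_j$ proves (ii).

**Candidates.** Draw $u\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=\sqrt\delta/(2d)$. By Markov's inequality, $\|u\|\le d^{-1/2}$ except with probability $\delta/4$. On this event $|\langle u,x\rangle|\le1$. Let $K$ be the covariance matrix of $x$ after reweighting its law by $e^{\langle u,x\rangle}$.

Fix a background index $j$ and let $u_j=\langle u,M_j\rangle$. Reweighting keeps $\phi_j$ independent of the other bits and changes its mean to $p_j=pe^{u_j}/(1-p+pe^{u_j})$. Thus
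$$K=\lambda_jM_jM_j^\top+K_j,\qquad \lambda_j=p_j(1-p_j),$$
where $K_jM_j=0$ and $K_j$ is independent of $u_j$.

For $|u_j|\le1$ we have $dp_j/du_j=\lambda_j\ge p(1-p)/e\ge p/6$. The values of $p_j$ that put $\lambda_j=\frac14-(p_j-\frac12)^2$ within $\kappa$ of a given number form a set of measure $O(\sqrt\kappa)$. So, given $K_j$, the event that $|u_j|\le1$ and $\lambda_j$ is within $\kappa$ of an eigenvalue of $K_j$ has probability $O(d\sqrt\kappa/(p\sigma))$.

Take a union bound over $j$, with $1/\kappa=\mathrm{poly}(d,1/p,1/\delta)$. Except with total probability $\delta/2$, we have $\|u\|\le d^{-1/2}$ and every background pattern is an eigenvector of $K$ with spectral gap at least $\kappa$.

**Estimation.** Estimate $K$ to spectral error a small constant times $\kappa\eta/\Lambda$. By the Davis–Kahan theorem, each background pattern is within $\eta/(4\Lambda)$ of one of the $2d$ signed unit eigenvectors of the estimate. Using fresh samples, estimate $\Delta$ at these vectors to error $\eta/4$, and keep those whose estimate is at most $\eta/2$. All averaged quantities are bounded by $d^{O(q)}$, and the weights lie in $[1/e,e]$. Hoeffding's inequality gives the stated cost with failure probability $\delta/2$.

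Every background candidate is kept, and every kept vector has $\Delta\le\eta$. Distinct kept vectors are at distance at least $\sqrt2$, so they correspond to distinct patterns. ∎

*Proof of Theorem 2(b).* Let $s=s^*+1$. Apply Lemma 9 with $q=\max(4,s+1)$ and with $\zeta$ defined by
$$\rho:=4^{s+1}s\zeta=(\gamma-\Gamma_s)/2.$$
It suffices to show that $|U\cap A|<s$. Otherwise choose $S'\subseteq U\cap A$ of size $s$, and $b=\phi_j$ with $j\in A\setminus S'$.

Compare the law of $(\phi_{S'},b)$ with the product of $\mathrm{Ber}(p)^{\otimes s}$ and the law of $b$. By repeated use of (ii), the expectations of each multilinear monomial differ by at most $s\zeta$. By inclusion–exclusion, the probabilities of each point differ by at most $2^{s+1}s\zeta$. So the total variation distance is at most $\rho$.

Extend the probability space by a pair $(\phi',b')$ that has the product law and equals $(\phi_{S'},b)$ except with probability $\rho$. Then $(|\phi'|,b',y)$ satisfies (1) with $g=\gamma-\rho>\Gamma_s$, a contradiction. ∎

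*Proof of Theorem 2(c).* Apply Lemma 9 with $q=4$ and $\zeta=\gamma^2/(2d)$, and let $s=|U\cap A|$. By Cauchy–Schwarz and (ii),
$$s^2\gamma^2\le\mathbb E\Big(\sum_{i\in U\cap A}(\phi_i-p)\Big)^2\le sp(1-p)+2s^2\zeta.$$
Since $s\le d$, this gives $s\le p(1-p)/\gamma^2+1$. ∎

## C Lower Bound for Label-Free Features

### C.1 Hiding Patterns

Fix $s\ge1$ and $H\sim\mathrm{Bin}(s,p)$. A *mode* is a pair $(g,b)$ with $g:\{0,\dots,s\}\to\{\pm1\}$ and $b\in\{0,1\}$. Its moment vector is
$$m(g,b)=\big(\mathbb Eg(H),\ \mathrm{Cov}(g(H),H)/s,\ b\,\mathbb Eg(H)\big).$$

**Lemma 10.** *Every point of $\{0\}\times[-\Gamma_s,\Gamma_s]^2$ is a convex combination of at most four moment vectors.*

*Proof.* Take an optimizer of (1). Given $b$, draw each $g(h)$ independently from the law of $y$ given $H=h$ and $b$. The expected moment vector is $(0,a,c)$ with $a,c\ge\Gamma_s$. Replacing $b$ by $1-b$ gives $(0,a,-c)$, and negating $g$ negates the vector. So the convex hull of the moment vectors contains the square. Carathéodory's theorem gives the bound of four. ∎

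**Lemma 11.** *Let $\epsilon\in(0,1)$ and $k\ge100(s+1)/\epsilon$. Suppose that at most five modes $(g_j,b_j)$, indexed from $0$, have weights $\pi_j\ge0$ with*
$$\sum_j\pi_j=1-\epsilon,\qquad\sum_j\pi_j\,m(g_j,b_j)=(a,\gamma,\gamma),\qquad|a|\le\epsilon/8.$$
*Then there are distributions $\mathcal D_S\in\mathcal F_\Xi$, indexed by the $s$-subsets $S$ of a set $J$ of $D-k+s$ patterns, that share the dictionary and the law of $\phi$. The bits $\phi_J$ are i.i.d. $\mathrm{Ber}(p)$. On a common event $E$ of probability $\pi_0$, independent of $\phi_J$, the label under $\mathcal D_S$ is $g_0(|\phi_S|)$.*

*Proof.* Let $r=k-s$ and $\eta=9(s+1)/r\le\epsilon/11$. Add the four modes with $g\equiv\pm1$ and $b\in\{0,1\}$. Their weights, of total $\epsilon$, will be chosen below. All indices now lie in $\{0,\dots,8\}$. Put
$$v_j=\begin{cases}1+j(s+1)&\text{if }b_j=0,\\ r-j(s+1)&\text{if }b_j=1.\end{cases}$$
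The intervals $[v_j,v_j+s]$ are disjoint subsets of $[1,k]$, and $|v_j/r-b_j|\le\eta$. Define $f(v_j+h)=g_j(h)$ for $0\le h\le s$, and $f=-1$ elsewhere.

Let $V=v_j$ with probability $\pi_j$. Given $V$, let $\phi_{[r]}$ be uniform among vectors of weight $V$. Independently, let the bits in $J=[D]\setminus[r]$ be i.i.d. $\mathrm{Ber}(p)$. Fix any dictionary. The distribution $\mathcal D_S$ has $A=[r]\cup S$, and the event is $E=\{V=v_0\}$.

Assumption (A2) holds. For $i\in S$ we have $\mathbb E[y(\phi_i-p)]=\gamma$, since constant modes contribute nothing to this quantity. By symmetry within $[r]$, it remains to arrange that
$$\big(\mathbb Ey,\ \mathbb E[yV]/r\big)=(0,\gamma).$$
The given modes contribute $(a,\gamma+a')$ to this pair, with $|a'|\le\eta$. The constant modes must contribute $-(a,a')$, which is $\epsilon$ times a point of $[-\frac18,\frac18]^2$.

Their contributions per unit weight are within $\eta$, in each coordinate, of $\pm(1,0)$ and $\pm(1,1)$. The convex hull of these four points contains $[-\frac13,\frac13]^2$. Comparing support functions, the hull of the perturbed points contains the centered square of half-side $\frac13-\eta>\frac18$. Suitable weights therefore exist. ∎

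### C.2 Proof of Theorem 3

**Lemma 12.** *Let $\phi_J$ be i.i.d. $\mathrm{Ber}(p)$, and let $\Phi(\phi_J)$ lie in the unit ball of a Hilbert space. Suppose $\psi:\{0,1\}^s\to[-1,1]$ is orthogonal under $\mathrm{Ber}(p)^{\otimes s}$ to all polynomials of degree at most $t<s$. For a uniformly random $s$-subset $S\subseteq J$,*
$$\mathbb E_S\big\|\mathbb E[\psi(\phi_S)\Phi]\big\|\le\sqrt{\binom s{t+1}\Big/\binom{|J|}{t+1}}\le\Big(\frac s{|J|}\Big)^{(t+1)/2}.$$

*Proof.* Let $\Phi_T$ be the coefficients of $\Phi$ in the $p$-biased orthonormal product basis, so that $\sum_T\|\Phi_T\|^2\le1$. Expanding $\psi$ and applying Cauchy–Schwarz gives
$$\|\mathbb E[\psi(\phi_S)\Phi]\|^2\le\sum_{T\subseteq S,\,|T|>t}\|\Phi_T\|^2.$$
For $|T|>t$ we have $\Pr[T\subseteq S]\le\binom s{t+1}/\binom{|J|}{t+1}$. Average over $S$ and apply Jensen's inequality. ∎

On the distributions of Lemma 11, a label-free rule produces $\Psi$ independently of $S$. Fix $\Psi$ and take $\Phi=\mathbb E[\Psi(x)\mid E,\phi_J]$. For any probes $h_S$ of size at most $R$, Lemma 12 gives
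$$\mathbb E_S\,\mathbb E[\psi(\phi_S)h_S(x)\mid E]\le\sqrt{R\binom s{t+1}\Big/\binom{D-k+s}{t+1}}. \tag{3}$$

*Proof of Theorem 3.* Let mode $0$ be the parity $g_0(h)=(-1)^{s-h}$, with $b_0=0$ and weight $\alpha$. Its moment vector is $(a_1,a_2,0)$ with $|a_1|,|a_2|\le1$.

For (a), choose $\epsilon>0$ with $\gamma+\epsilon\le(1-2\epsilon)\Gamma_s$, and set $\alpha=\epsilon/8$. By Lemma 10, four further modes of total weight $1-\epsilon-\alpha$ can contribute $(0,\gamma-\alpha a_2,\gamma)$. Lemma 11 then applies for $k\ge100(s+1)/\epsilon$.

For (b), we have $a_1=a_2=0$. Take $\epsilon=100(s+1)/k$, and put weight $\gamma/\Gamma_s$ on a combination of four modes equal to $(0,\Gamma_s,\Gamma_s)$. Lemma 11 applies with the stated $\alpha$.

In both cases let $\psi(\phi_S)=\prod_{i\in S}\frac{\phi_i-p}{1-p}$. It is bounded by one and orthogonal to polynomials of degree at most $s-1$. Also $\mathbb E|\psi|=(2p)^s$, and the sign of $\psi$ is $y$ on $E$. Hence, on $E$,
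$$(1-yh)_+\ge|\psi|(1-yh)=|\psi|-\psi h.$$
By (3) with $t=s-1$, the hinge loss averaged over $S$ is at least $\alpha\big((2p)^s-\sqrt{R/N_s}\big)$. This holds for every realization of $\Psi$, which proves the theorem. ∎

*Remark (zero classification error).* Forster (2002) proved that an $m\times n$ sign matrix of spectral norm $\lambda$ has sign rank at least $\sqrt{mn}/\lambda$. Fix a value of $\phi_{[r]}$ in $E$. The labels then form a matrix with $N_s$ orthogonal rows. So classifying every $\mathcal D_S$ without error requires feature dimension at least $\sqrt{N_s}$, whatever the norm.

*Remark (fixed features).* Let $p=1/2$ and let $k\ge3$ be odd. Following Daniely and Malach (2020), take $y=\chi_A$. Let $\phi_A$ be uniform with probability $1-2\gamma$, and otherwise all zeros or all ones with equal probability. For a map $\Psi$ that does not depend on the marginal, Lemma 12 with $s=k$ and $J=[D]$ gives hinge loss at least $(1-2\gamma)\big(1-\sqrt{R/\binom Dk}\big)$. This is the comparison made in Section 1.

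## D The Trade-off between Size and Loss

We prove Theorem 5. Here $p=1/2$. For a set $S$ of $s$ free patterns, put $Z=s^{-1/2}\sum_{i\in S}z_i$. We use the identity
$$\mathbb E\big[|G|\,\mathbb 1[|G|>\theta]\big]=\sqrt{2/\pi}\,e^{-\theta^2/2}. \tag{4}$$

### D.1 Upper Bound

Fix $\tau'\in(0,\tau)$. Put $t=\lfloor\tau'/(2\pi\gamma^2)\rfloor$ and $\theta=\sqrt{\ln(1/\tau')}$. Use $\Psi_{U,t}$, where $U$ indexes the free patterns. Let $S=U\cap A$ and $s=|S|$. The vector $z_S$ is uniform and independent of $V$.

Let $h_v$ be a best $L_1$ approximation of degree at most $t$ to $g_v=f(v+|\phi_S|)$. Then $\mathbb E|h_v|\le2$, so each of its at most $(k+1)^t$ coefficients has absolute value at most $2$. By (2), the probe $h_V$ has size at most
$$4(k+1)^{t+1}(D+1)^t=D^{(1+o(1))t},$$
which is eventually below $R$. If $s\le t$, its loss is zero. Suppose $s>t$.

By linear programming duality, $\mathbb E|g_v-h_v|=\mathbb E[g_v\psi_v]$ for some $\psi_v:\{\pm1\}^S\to[-1,1]$ orthogonal to polynomials of degree at most $t$. Let $\mathrm{clip}(a)$ be the nearest point to $a$ in $[-1,1]$. For $|\psi|\le1$, convexity gives
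$$|\psi+a|\le\tfrac{1+\psi}2|a+1|+\tfrac{1-\psi}2|a-1|=\max(1,|a|)+\psi\,\mathrm{clip}(a).$$
Taking $a=Z/\theta$ and $c=\mathrm{clip}(Z/\theta)$, we obtain
$$\mathbb E[g_v\psi_v]+\mathbb E[g_vZ]/\theta\le\mathbb E\max(1,|Z|/\theta)+\mathbb E[\psi_vc]. \tag{5}$$

Flipping one bit changes $c$ by at most $2/(\theta\sqrt s)$. So $\sum_T|T|\,\hat c(T)^2\le\theta^{-2}$, and therefore $\mathbb E[\psi_vc]\le1/(\theta\sqrt t)$. By (A1),
$$\mathbb E[yZ]=2\gamma\sqrt s\ge2\gamma\sqrt t=\sqrt{2/\pi}\,e^{-\theta^2/2}-o(1).$$
By the central limit theorem and (4), uniformly in $s>t$,
$$\mathbb E\max(1,|Z|/\theta)=\Pr[|G|\le\theta]+\sqrt{2/\pi}\,e^{-\theta^2/2}/\theta+o(1).$$
Averaging (5) over $V$ bounds the loss by $\Pr[|G|\le\theta]+o(1)$. Let $\tau'\uparrow\tau$. ∎

### D.2 Lower Bounds

We may assume $\tau<1$. For the hinge loss, fix $\tau'\in(\tau,1)$ and apply Theorem 3(b) with $s\sim\tau'/(2\pi\gamma^2)$. Then $\gamma/\Gamma_s\to\sqrt{\tau'}$, $s/k\to0$ and $R/N_s\to0$. Letting $\tau'\downarrow\tau$ gives the bound $1-\sqrt\tau$.

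For the absolute loss, fix $\theta>0$ and $\tau'$ with $\tau<\tau'<e^{-\theta^2}$. Choose an odd integer $s\sim\tau'/(2\pi\gamma^2)$, and define
$$g_0=\begin{cases}\chi_S&\text{if }|Z|\le\theta,\\ \mathrm{sign}(Z)&\text{otherwise.}\end{cases}$$
This is a function of $|\phi_S|$. It is odd in $z_S$, so $\mathbb Eg_0=0$.

Let $u$ be any bounded function with finitely many discontinuities, and let $Z'$ be the value of $Z$ after flipping one fixed bit. By the central limit theorem,
$$|\mathbb E[\chi_Su(Z)]|\le\tfrac12\mathbb E|u(Z)-u(Z')|\to0. \tag{6}$$
Together with (4), this gives $\mathbb E[g_0Z]\to\sqrt{2/\pi}\,e^{-\theta^2/2}$.

**The distributions.** Give the mode $(g_0,0)$ the weight
$$\alpha=\frac{2\gamma\sqrt s}{\mathbb E[g_0Z]}\to\sqrt{\tau'}\,e^{\theta^2/2}<1.$$
It contributes $(0,\gamma,0)$ to the moment vector. Give weight $\gamma$ to each of the constant modes $(+1,1)$ and $(-1,0)$. Together they contribute $(0,0,\gamma)$. The unused weight $\epsilon=1-\alpha-2\gamma$ has a positive limit, and $k/s\to\infty$. So Lemma 11 applies.

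**The test function.** Fix a Lipschitz function $u:\mathbb R\to[0,1]$ supported in $[-\theta,\theta]$. Jackson's theorem states that an $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/n)$ of a polynomial of degree at most $n$. Apply it to $a\mapsto u(a\sqrt s)$ with $n=\lceil s^{3/4}\rceil$. After rescaling by a factor $1-O(s^{-1/4})$, we get a polynomial $P$ of degree at most $n$ with
$$|P(Z)|\le1,\qquad |P(Z)-u(Z)|=O(s^{-1/4})$$
on the whole cube.

Put $\psi=\chi_SP(Z)$. Its Fourier coefficients vanish at all levels up to $t=s-n-1$. Since $g_0=\chi_S$ on the support of $u(Z)$,
$$\mathbb E[g_0\psi]=\mathbb Eu(Z)+o(1)\to\mathbb Eu(G).$$

**The loss.** We have $|y-h|\ge\psi(y-h)$. Since $s\le k=D^{o(1)}$ and $t\sim s$, the square of the right side of (3) is at most
$$R\Big(\frac s{D-k+s}\Big)^{t+1}=D^{(\tau-\tau'+o(1))/(2\pi\gamma^2)}\to0.$$
Restricting the loss to $E$ and averaging over $S$ yields
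$$\liminf\mathcal L_{\rm abs}(R)\ge\sqrt{\tau'}\,e^{\theta^2/2}\,\mathbb Eu(G).$$
Let $u\uparrow\mathbb 1_{(-\theta,\theta)}$, then $\tau'\uparrow e^{-\theta^2}$, and finally $\theta\uparrow\sqrt{\ln(1/\tau)}$. This completes the proof of Theorem 5. ∎

## E Provable Guarantees in a More General Setting

*Proof of Theorem 6.* Let $L$ be the span of the differences of points in the support of $x$. Choose an orthogonal decomposition $L=L_1\oplus\dots\oplus L_m$ into nonzero subspaces such that the projections $\Pi_jx$ are mutually independent and $m$ is maximal. This choice uses only the input marginal, and $m\le D$.

**The subspaces correspond to blocks of patterns.** Let $\phi_i$ be nonconstant. It differs by a constant from $\sum_j\langle M_i,\Pi_jx\rangle$. By Fact 7, exactly one summand is nonconstant; put $i$ in the corresponding block $B_j$. For $j'\ne j$, the vector $\Pi_{j'}M_i$ lies in $L$ and is orthogonal to all differences of support points, so it is zero.

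The space $L$ lies in the span of the nonconstant patterns. It follows that $L_j\subseteq\mathrm{span}\{M_i:i\in B_j\}$. Write $x_{B_j}=\sum_{i\in B_j}\phi_iM_i$. For any two support points $x,x'$, we then have $\Pi_j(x-x')=x_{B_j}-x'_{B_j}$. Thus $x_{B_j}-\Pi_jx$ is a constant vector orthogonal to $L_j$, and
$$|\phi_{B_j}|=\|\Pi_jx\|^2+\text{constant}. \tag{7}$$

**The set $A$ is a union of few blocks.** Suppose a block $B_j$ meets both $A$ and its complement. Its two parts are independent and nonconstant, so the support of $x_{B_j}$ is a product. Then $L_j$ splits into two nonzero orthogonal subspaces with independent projections. Both projections are functions of $\Pi_jx$, so this contradicts the maximality of $m$. Every relevant bit is nonconstant, and hence $A$ is a union of some number $n_0$ of blocks.

Pick one pattern $i$ from each of these blocks, and let $X_j=\pm(\phi_i-\mathbb E\phi_i)$, with the sign chosen so that $\mathbb E[yX_j]\ge\gamma$. The $X_j$ are independent, centered and bounded by one. Their total variance is $\sigma^2\le n_0/4$.

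The mean central limit theorem (Goldstein, 2010) bounds the Wasserstein-1 distance between $\sum_jX_j/\sigma$ and $G$ by $\sum_j\mathbb E|X_j|^3/\sigma^3$, which is at most $1/\sigma$. Therefore
$$n_0\gamma\le\mathbb E\Big|\sum_jX_j\Big|\le\sigma\sqrt{2/\pi}+1\le\sqrt{n_0/(2\pi)}+1.$$
Solving this inequality gives
$$n_0\le n:=\Big\lfloor\Big(\frac1{\gamma\sqrt{2\pi}}+\sqrt{2\pi}\Big)^2\Big\rfloor=\frac1{2\pi\gamma^2}+O\Big(\frac1\gamma\Big).$$

**The features.** For every $T\subseteq[m]$ with $|T|\le n$, include the indicator of each value that $\sum_{j\in T}\|\Pi_jx\|^2$ takes on the support. Scale all features by $\binom D{\le n}^{-1/2}$. At most one indicator is active for each $T$, so the norm is at most one.

One such $T$ indexes the blocks that make up $A$. By (7), its indicators are those of the values of $|\phi_A|$. The label is a $\pm1$ combination of these at most $k+1$ indicators, so it is a probe of size at most $(k+1)\binom D{\le n}$. ∎
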